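# ON THE TRADE-OFF BETWEEN ITERATIONS AND BACK-SOLVES IN INTERIOR-POINT ALGORITHMS FOR SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arc-search algorithm of Kheirfam and Moslemi [10] solves a strictly feasible semidefinite optimization problem of order $n$ in $O(\sqrt n\log(\mu^0/\varepsilon))$ iterations from a well-centered point. Under the same assumptions, and for every integer $p\ge16$, we give a deterministic algorithm that terminates in $O((1+\sqrt{n/p})\log(\mu^0/\varepsilon))$ iterations. Each iteration factorizes one Nesterov-Todd system and solves it for $p$ right-hand sides. With $m$ dense constraints and classical matrix multiplication, $p=16m$ does not change the order of the cost of an iteration. For $m\ge n$ this choice removes the factor $\sqrt n$ from the bound. For $16\le p\le n/100$ we also show that the guaranteed progress of one iteration has the best possible order among deterministic procedures that access the constraints only through $p$ such solves.

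**1. Introduction.** In an interior-point method (IPM) for semidefinite optimization (SDO), most of the work of an iteration goes into forming and factorizing a Schur complement matrix. For $m$ dense constraint matrices of order $n$ this takes $O(mn^3+m^2n^2)$ operations. A *back-solve*, that is, the solution of the factorized system for one more right-hand side, takes only $O(mn^2+n^3)$. It is therefore natural to ask how many iterations can be saved by additional back-solves.

Several families of algorithms rest on this idea. For linear optimization they include the multiple centrality correctors of Gondzio [5], the higher-order method of Hung and Ye [8], and the arc-search method of Yang [26]. Kheirfam and Moslemi [10] carried arc-search over to SDO. Their algorithm solves three Newton systems per iteration and reduces the duality measure from $\mu^0$ to $\varepsilon$ in $O(\sqrt n\,\ell)$ iterations, where $\ell=\log(\mu^0/\varepsilon)$. Recently, Yamashita and Yang [25] gave a long-step arc-search method with one factorization per iteration and an $O(n\log(1/\varepsilon))$ bound. None of these works obtains a worst-case factor below $\sqrt n$, however many back-solves are used.

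The best improvement of this factor that we know is due to Song and Zhang [20]. Their barrier has parameter $O(m\log^2(2mn))$, so it replaces $\sqrt n$ by $\sqrt m\log(2mn)$ and gives no gain for $m\ge n$. Other authors keep the factor $\sqrt n$ and make the steps cheaper by updating the Newton matrix [7, 9, 21].

The aim of this paper is to show that $p\le n$ back-solves per iteration divide the iteration bound by a factor of order $\sqrt p$. Under the assumptions of [10], and for $p\ge16$, our algorithm needs at most
$$2+\Big(\tfrac12+8\sqrt{n/p}\Big)\ell$$
iterations (Theorem 4.4). We also prove the following.

- For $p=16m$, an iteration costs $O(mn^3+m^2n^2)$, as in [10], and the bound is $O((1+\sqrt{n/m})\ell)$. This is of lower order than both the $\sqrt n$ bound and the bound of [20] whenever $m\ge\sqrt n$. For $m\ge n$, at most $2+\frac94\ell$ iterations are needed (Corollary 4.5).
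- For $m\ge n\ge16$, a randomized implementation uses $\tilde O((mn^3+m^3)\ell)$ operations in expectation, without fast matrix multiplication (Theorem 4.7). For $m\ge n^{3/2}$ this is, up to logarithms, the cost of one Cholesky factorization of order $m$ per digit of accuracy.
- For $p\le n/100$, no deterministic iteration that sees the constraints only through $p$ back-solves can guarantee a relative reduction of the duality gap larger than $9\sqrt{p/n}$ (Theorem 5.1).

For comparison with the second item, the running times in [9], [7] and [11] contain the terms $\sqrt n\,m^\omega$, $n^{2\omega}$ and $m^2n^2$, respectively, where $\omega$ is the matrix multiplication exponent. With $\omega=3$, each of them exceeds our bound by a power of $n$ when $m=n^a$ and $3/2\le a<2$.

These results have three limits. The total number of back-solves, $O(\sqrt{np}\,\ell)$ for $p\le n$, is larger than in [10]. We do not improve the running times obtained with fast matrix multiplication in [20, 21]. The lower bound concerns one iteration and not a whole run.

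Our tools have well-known sources. The first direction in each iteration and the proximity measure are those of Darvay [2], extended to SDO by Wang and Bai [22]. The further correctors are Peaceman-Rachford steps [14] with Halpern's averaging [6], a combination also used in [1]. Splitting methods have been applied to barrier subproblems in [13], and their relation to Newton steps and to the reuse of factorizations is studied in [18]. Closest to our case $p\approx n$ is the work of Xiong and Freund [24], who showed that rescaling at a central point improves the geometry that governs a primal-dual first-order method. Lemma 3.2 is a variant of known estimates for the distance between two central points [19, 21]. To our knowledge, the centering estimate of Lemma 4.1, the resulting trade-off and the lower bound are new.

Section 2 describes the search direction and the algorithm. Section 3 contains four lemmas, from which the complexity bounds are derived in Section 4. Section 5 gives the worst-case example, and Section 6 concludes.

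We write $\mathbb S^n$ for the real symmetric matrices of order $n$, with $\langle U,V\rangle=\mathrm{Tr}(UV)$ and the semidefinite order $\succeq$. The norm $\|\cdot\|$ is the Frobenius norm for matrices and the Euclidean norm for vectors, and $\mathbf 1$ is the all-ones vector. Logarithms are natural, $\tilde O$ hides a fixed power of $\log n$, and $0<\varepsilon\le\mu^0/2$. We count exact real operations. A spectral decomposition in $\mathbb S^n$ is charged $O(n^3)$, as is customary when Nesterov-Todd scaling is used.

**2. SDO problem and search direction.** Let $C,A_1,\dots,A_m\in\mathbb S^n$, with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. Consider the pair
$$\min\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{P}$$
$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{D}$$
Let $\mathcal F^0$ be the set of feasible triples $(X,y,S)$ with $X,S\succ0$, and put $\mu=\langle X,S\rangle/n$. As in [10], we are given a starting point in
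$$\mathcal N_F(1/4)=\{(X,y,S)\in\mathcal F^0:\ \|X^{1/2}SX^{1/2}-\mu I\|\le\mu/4\}.$$
Since $\mathcal F^0\ne\emptyset$, for every $\tau>0$ there is a unique point of $\mathcal F^0$ with $XS=\tau^2I$ [3]. We call it the $\tau$-center.

For $X,S\succ0$, let $v(X,S)\in\mathbb R^n$ list the square roots of the eigenvalues of $XS$ in increasing order. We measure proximity to the $\tau$-center by
$$\delta(X,S;\tau)=\|v(X,S)/\tau-\mathbf 1\|,\qquad d(X,S;\tau)=v_1(X,S)/\tau .$$

The Nesterov-Todd (NT) scaling matrix [17] of $(X,S)$ is $P=W^{1/2}$, where $W=X^{-1/2}(X^{1/2}SX^{1/2})^{1/2}X^{-1/2}$. It satisfies $PXP=P^{-1}SP^{-1}$, and this matrix has eigenvalues $v_i(X,S)$. Fix $(X,y,S)\in\mathcal F^0$ and $\tau>0$, and set
$$D=PXP/\tau,\qquad \hat A_i=P^{-1}A_iP^{-1},\qquad \mathcal L=\mathrm{span}\{\hat A_1,\dots,\hat A_m\}.$$
Then $\delta=\|D-I\|$ and $d=\lambda_{\min}(D)$.

Any other pair $(X',S')$ is scaled to $\hat X'=PX'P/\tau$ and $\hat S'=P^{-1}S'P^{-1}/\tau$. It satisfies the linear constraints of (P) and (D), for some $y'$, exactly when
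$$\hat X'-D\in\mathcal L^\perp,\qquad \hat S'-D\in\mathcal L.\tag{1}$$
For positive definite pairs, $v(\hat X',\hat S')=v(X',S')/\tau$.

The scaled NT system with right-hand side $R\in\mathbb S^n$ is
$$\langle\hat A_i,\Delta\hat X\rangle=0\ \ (i=1,\dots,m),\qquad \sum_{i=1}^m\Delta y_i\hat A_i+\Delta\hat S=0,\qquad \Delta\hat X+\Delta\hat S=R.\tag{2}$$
It reduces to $M\Delta y=-(\langle\hat A_i,R\rangle)_{i=1}^m$, where $M_{ij}=\langle\hat A_i,\hat A_j\rangle$ is the Schur complement matrix. The matrices $\Delta\hat X$ and $\Delta\hat S$ are the orthogonal projections of $R$ onto $\mathcal L^\perp$ and $\mathcal L$. Hence
$$Q(R):=\Delta\hat X-\Delta\hat S$$
is a linear isometry of $\mathbb S^n$.

Arc-search approximates the central path by an ellipse. We use instead an exact parametrization of the centering equation. Let
$$h(Z)=(I+Z^2)^{1/2},\qquad Z\in\mathbb S^n.$$
The matrices $h(Z)+Z$ and $h(Z)-Z$ are positive definite and inverse to each other. They satisfy (1) exactly when $Z$ is a fixed point of
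$$T(Z):=Q(h(Z)-D).$$
One evaluation of $T$ needs one back-solve. We approach the fixed point by the recursion
$$Z_1=0,\qquad Z_{j+1}=\frac{j}{j+1}\,T(Z_j).\tag{3}$$

---

**Algorithm 1: Primal-dual algorithm for SDO with $p$ back-solves per iteration**

The input is an integer $p\ge16$, a tolerance $\varepsilon$ and a point $(X,y,S)\in\mathcal N_F(1/4)$ with duality measure $\mu^0$. Put $\theta=\frac1{16}\sqrt{p/n}$ and $\tau=\sqrt{\mu^0}$.

While $\langle X,S\rangle/n>\varepsilon$, do:

*Step 1.* Replace $\tau$ by $\tau/(1+\theta)$.

*Step 2.* Compute $P$, $D$, $\delta$ and $d$. Form and factorize $M$.

*Step 3.* Put $Z_1=0$. For $j=1,\dots,p$, solve (2) with $R=2(h(Z_j)-D)$ and put $Z_{j+1}=\frac{j}{2(j+1)}(\Delta\hat X-\Delta\hat S)$. Keep the last solution $(\Delta\hat X,\Delta y,\Delta\hat S)$.

*Step 4.* Put
$$\eta=\frac{\delta^2+2d}{p\,d^2},\qquad \alpha=\frac1{1+\eta},$$
and add $\alpha\tau\,(P^{-1}\Delta\hat XP^{-1},\ \Delta y,\ P\Delta\hat SP)$ to $(X,y,S)$.

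---

Step 3 computes the sequence (3). We refer to Steps 2–4 together as a *centering step* with target $\tau$.

**3. Technical results.** In the first three lemmas, $(X,y,S)\in\mathcal F^0$ and $\tau>0$ are arbitrary.

**Lemma 3.1.** *For all $Z,Z'\in\mathbb S^n$ we have $\|T(Z)-T(Z')\|=\|h(Z)-h(Z')\|\le\|Z-Z'\|$.*

*Proof.* The equality holds because $Q$ is an isometry. Let $Z=\sum_iz_iu_iu_i^T$ and $Z'=\sum_jz'_jw_jw_j^T$ be spectral decompositions. For every real function $f$,
$$\|f(Z)-f(Z')\|^2=\sum_{i,j}\big(f(z_i)-f(z'_j)\big)^2(u_i^Tw_j)^2 .$$
Compare this formula for $f(z)=z$ and for the $1$-Lipschitz function $f(z)=\sqrt{1+z^2}$. ∎

The next lemma bounds the fixed point in terms of the proximity measures alone.

**Lemma 3.2.** *The map $T$ has a fixed point $Z^*$ with $\|Z^*\|\le1+\delta^2/(2d)$.*

*Proof.* Let $(\hat X^*,\hat S^*)$ be the scaled $\tau$-center, so that $\hat S^*=(\hat X^*)^{-1}$. For $Z^*=\frac12(\hat X^*-\hat S^*)$ we have $h(Z^*)=\frac12(\hat X^*+\hat S^*)$. By (1),
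$$T(Z^*)=\tfrac12(\hat X^*-D)-\tfrac12(\hat S^*-D)=Z^*.$$
Since $Q$ is an isometry,
$$\|h(Z^*)-D\|^2=\|Z^*\|^2=\|h(Z^*)\|^2-n.$$
Thus $2\langle h(Z^*),D\rangle=\|D\|^2+n$. With $G=h(Z^*)-I\succeq0$, this reads
$$2\langle G,D\rangle=\|D-I\|^2=\delta^2 .$$
As $D\succeq dI$, we get $\mathrm{Tr}\,G\le\delta^2/(2d)$. Finally, $\|Z^*\|^2=\|G\|^2+2\,\mathrm{Tr}\,G\le(1+\mathrm{Tr}\,G)^2$. ∎

Part (ii) below is Lieder's bound for Halpern's iteration [12], and potential arguments of this type appear in [4]. We give the proof because part (i) is needed as well.

**Lemma 3.3.** *Let $E_j=T(Z_j)-Z_j$. For every $j\ge1$,*

(i) $\|T(Z_j)\|^2-\|Z_j\|^2\ge j\|E_j\|^2$;

(ii) $\|E_j\|\le2\|Z^*\|/j$;

(iii) $\|Z_j\|\le2\|Z^*\|$ *and* $\|T(Z_j)\|\le2\|Z^*\|$.

*Proof.* Put $V_j=2j\langle Z_j,E_j\rangle-j(j-1)\|E_j\|^2$. Part (i) is equivalent to $V_j\ge0$, and $V_1=0$.

Let $\Gamma=Z_{j+1}-Z_j$. From $(j+1)Z_{j+1}=j(Z_j+E_j)$ we obtain
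$$j\Gamma=jE_j-Z_{j+1},\qquad (j+1)\Gamma=jE_j-Z_j .$$
Lemma 3.1 gives $\|\Gamma+E_{j+1}-E_j\|^2\le\|\Gamma\|^2$. Expanding and multiplying by $j(j+1)$, we find
$$2(j+1)\langle jE_j-Z_{j+1},E_{j+1}\rangle-2j\langle jE_j-Z_j,E_j\rangle+j(j+1)\|E_{j+1}-E_j\|^2\le0 .$$
The terms in $\langle E_j,E_{j+1}\rangle$ cancel, and the left-hand side equals $V_j-V_{j+1}$. This proves (i).

Expanding $\|Z_j+E_j-Z^*\|^2\le\|Z_j-Z^*\|^2$ gives
$$\|T(Z_j)\|^2-\|Z_j\|^2\le2\langle Z^*,E_j\rangle .$$
Together with (i) and the Cauchy-Schwarz inequality, this proves (ii).

The closed ball with center $Z^*$ and radius $\|Z^*\|$ is convex, contains $0$ and is mapped into itself by $T$. It therefore contains every $Z_j$ and $T(Z_j)$, which proves (iii). ∎

The point $Z_p$ need not be close to $Z^*$, since we control only its residual. The following lemma shows that a positive definite shift absorbs this residual.

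**Lemma 3.4.** *Let $U,H,E\in\mathbb S^n$ and $c>0$ satisfy $U\succ0$, $H\succeq cI$ and $\|E\|\le c$. Then $X'=U+H+E$ and $S'=U^{-1}+H-E$ are positive definite, and*
$$v_1(X',S')\ge1,\qquad \sum_{i=1}^nv_i(X',S')\ge n+\mathrm{Tr}\,H-\frac{\|E\|^2}{c}.$$

*Proof.* Since $H\pm E\succeq0$, we have $X'\succeq U$ and $S'\succeq U^{-1}\succeq(X')^{-1}$. This gives positive definiteness and the first inequality.

For the second we use the argument behind the semidefinite description of the fidelity of two matrices [23]. Put $Y=H-E^2/c$. Then $Y\succeq0$, because $E^2\preceq c^2I$. Write arbitrary vectors $x,s\in\mathbb R^n$ as $x=u+w$ and $s=u-w$. Then
$$\begin{aligned}
x^T(H+E)x+s^T(H-E)s-2x^TYs&=2u^T(H-Y)u+2w^T(H+Y)w+4w^TEu\\
&\ge\tfrac2c\|Eu\|^2+2c\|w\|^2+4w^TEu\ \ge\ 0 .
\end{aligned}$$
Adding $x^TUx+s^TU^{-1}s\ge2x^Ts$ yields
$$x^TX'x+s^TS's\ge2x^T(I+Y)s .$$
Let $P'$ be the NT scaling matrix of $(X',S')$. Take for $x$ and $s$ the $i$th columns of $P'$ and $(P')^{-1}$, and sum over $i$. The left-hand sides add up to $2\sum_iv_i(X',S')$, and the right-hand sides add up to $2\,\mathrm{Tr}(I+Y)$. ∎

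**4. Complexity analysis.** The main estimate holds at every strictly feasible point.

**Lemma 4.1.** *Let $(X,y,S)\in\mathcal F^0$, $\tau>0$ and $p\ge1$. A centering step with target $\tau$ produces a point $(X^+,y^+,S^+)\in\mathcal F^0$ with*
$$d(X^+,S^+;\tau)\ge\alpha,\qquad \delta(X^+,S^+;\tau)^2\le(1-\alpha)\delta^2\le\eta\delta^2,\qquad \mu^+\le(1-\alpha)\mu+\alpha\tau^2 .$$

*Proof.* Write $Z=Z_p$, $E=E_p$ and $U=h(Z)+Z$. Put $c=\eta d=(\delta^2+2d)/(pd)$. By Lemmas 3.2 and 3.3(ii) and the definition of $c$,
$$\|E\|\le c,\qquad 2/c\le p.\tag{4}$$

The last back-solve satisfies $\Delta\hat X+\Delta\hat S=2(h(Z)-D)$ and $\Delta\hat X-\Delta\hat S=2T(Z)$. Hence
$$D+\Delta\hat X=h(Z)+T(Z)=U+E,\qquad D+\Delta\hat S=h(Z)-T(Z)=U^{-1}-E.\tag{5}$$
Since $1-\alpha=\alpha\eta$, the scaled new point is
$$\hat X^+=D+\alpha\Delta\hat X=\alpha(U+\eta D+E),\qquad \hat S^+=D+\alpha\Delta\hat S=\alpha(U^{-1}+\eta D-E).\tag{6}$$
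It satisfies (1). By (4), Lemma 3.4 applies with $H=\eta D$. So the new point lies in $\mathcal F^0$, we have $d(X^+,S^+;\tau)\ge\alpha$, and
$$\sum_iv_i(\hat X^+,\hat S^+)\ge\alpha\big(n+\eta\,\mathrm{Tr}\,D-\|E\|^2/c\big).\tag{7}$$

The duality gap is an affine function of the step length, because $\langle\Delta\hat X,\Delta\hat S\rangle=0$. Using (5), the identity $\|h(Z)\|^2=n+\|Z\|^2$ and Lemma 3.3(i), we get
$$\begin{aligned}\langle\hat X^+,\hat S^+\rangle&=(1-\alpha)\|D\|^2+\alpha\big(\|h(Z)\|^2-\|T(Z)\|^2\big)\\&\le\alpha\big(\eta\|D\|^2+n-p\|E\|^2\big).\end{aligned}\tag{8}$$
Multiplying by $\tau^2/n$ gives the bound on $\mu^+$. Finally, (7), (8) and $n=\alpha(1+\eta)n$ imply
$$\begin{aligned}
\delta(X^+,S^+;\tau)^2&=\langle\hat X^+,\hat S^+\rangle-2\sum_iv_i(\hat X^+,\hat S^+)+n\\
&\le\alpha\eta\big(\|D\|^2-2\,\mathrm{Tr}\,D+n\big)-\alpha\Big(p-\frac2c\Big)\|E\|^2 .
\end{aligned}$$
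By (4), the right-hand side is at most $\alpha\eta\delta^2=(1-\alpha)\delta^2$. ∎

Thus, while $d$ is bounded away from zero, one centering step reduces $\delta$ by a constant factor even when $\delta$ is of order $\sqrt p$. From now on $p\ge16$. We define
$$\kappa=\frac{\theta\sqrt n}{1+\theta},\qquad \mathcal N(\tau)=\big\{(X,y,S)\in\mathcal F^0:\ \delta(X,S;\tau)\le\kappa,\ \ d(X,S;\tau)\ge\tfrac34\big\}.$$
Note that $1/\kappa=16/\sqrt p+1/\sqrt n\le5$.

**Lemma 4.2.** *The starting point belongs to $\mathcal N(\sqrt{\mu^0})$.*

*Proof.* Let $t_i=v_i/\sqrt{\mu^0}$. By assumption $\sum_i(t_i^2-1)^2\le1/16$, so $t_i\ge\sqrt{3/4}>3/4$. Hence $|t_i-1|\le\frac47|t_i^2-1|$, and $\delta\le\frac17<\kappa$. ∎

**Lemma 4.3.** *Let an iteration start at a point of $\mathcal N(\tau)$, and let $\tau^+=\tau/(1+\theta)$. Then $\alpha>4/5$, and*
$$\delta(X^+,S^+;\tau^+)^2\le\tfrac{17}{18}\kappa^2,\qquad d(X^+,S^+;\tau^+)>\tfrac45 .$$
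*In particular, the new point belongs to $\mathcal N(\tau^+)$.*

*Proof.* We have $v/\tau^+-\mathbf 1=(1+\theta)(v/\tau-\mathbf 1)+\theta\mathbf 1$. The quantities computed in Step 2 therefore satisfy
$$\delta\le(1+\theta)\kappa+\theta\sqrt n=2(1+\theta)\kappa=\frac{\sqrt p}{8},\qquad d\ge\frac34(1+\theta).$$
Consequently,
$$(1+\theta)^2\eta\le\frac1{36}+\frac{8(1+\theta)}{3p}=\frac1{36}+\frac8{3p}+\frac1{6\sqrt{pn}}\le\frac1{36}+\frac16+\frac1{24}=\frac{17}{72}.$$
Hence $\alpha\ge72/89>4/5$ and $\eta\delta^2\le\frac{17}{72}\cdot4\kappa^2$. The claims follow from Lemma 4.1. ∎

The iteration bound now follows.

**Theorem 4.4.** *For every $p\ge16$ and every starting point in $\mathcal N_F(1/4)$, all iterates of Algorithm 1 are strictly feasible. The algorithm reaches $\mu\le\varepsilon$ after at most*
$$2+\frac{\log(\mu^0/\varepsilon)}{2\log\big(1+\frac1{16}\sqrt{p/n}\big)}\ \le\ 2+\Big(\frac12+8\sqrt{\frac np}\Big)\log\frac{\mu^0}{\varepsilon}$$
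*iterations, each of which uses one factorization of the Schur complement matrix and $p$ back-solves.*

*Proof.* By Lemmas 4.2 and 4.3, the $k$th iterate lies in $\mathcal N(\tau_k)$, where $\tau_k=(1+\theta)^{-k}\sqrt{\mu^0}$. Its duality measure $\mu^k$ satisfies
$$\sqrt{n\mu^k}=\|v\|\le\tau_k(\sqrt n+\kappa)\le(1+\theta)\tau_k\sqrt n .$$
So $\mu^k\le(1+\theta)^{-2(k-1)}\mu^0$, which gives the first bound. The second follows from $\log(1+\theta)\ge\theta/(1+\theta)$. ∎

The first consequence compares iterations of equal cost.

**Corollary 4.5.** *With $p=16m$, an iteration of Algorithm 1 costs $O(mn^3+m^2n^2)$ operations, and there are at most $2+(\frac12+2\sqrt{n/m})\ell$ iterations. If $m\ge n$, there are at most $2+\frac94\ell$.*

*Proof.* Forming the $\hat A_i$ costs $O(mn^3)$. Forming and factorizing $M$ costs $O(m^2n^2+m^3)=O(m^2n^2)$, since $m\le n^2$. Each of the $16m$ passes through Step 3 costs $O(n^3+mn^2)$. The iteration bounds follow from Theorem 4.4 and $2\log(5/4)>4/9$. ∎

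More generally, let $K_s$ be the cost of one pass through Step 3, and let $K_f\ge K_s$ bound the remaining cost of an iteration. The choice $p=16\lceil K_f/K_s\rceil$ gives the total cost
$$O\big((K_f+\sqrt{nK_fK_s})\,\ell\big),$$
in place of $O(\sqrt n\,K_f\ell)$.

Almost all of the gain remains if one insists on returning to the narrow neighborhood of [10] after each update of $\tau$.

**Corollary 4.6.** *From any point of $\mathcal N(\tau)$, a total of $O(\log\log p)$ centering steps with target $\tau$ lead to a point of $\mathcal N(\tau)\cap\mathcal N_F(1/4)$.*

*Proof.* In $\mathcal N(\tau)$ we have $\delta^2\le p/256$ and $d\ge3/4$. Hence
$$\eta\le\frac{16\delta^2}{9p}+\frac8{3p}<\frac14 .$$
By Lemma 4.1, a centering step stays in $\mathcal N(\tau)$ and at least halves $\delta$.

While $\delta^2\ge3/2$, we also have $\eta\le t:=4\delta^2/p$, so a step replaces $t$ by at most $t^2$. Initially $t\le1/64$. Thus $\delta^2<3/2$ after $O(\log\log p)$ steps, and $\delta\le1/20$ after five more. Since $\mu$ is the mean eigenvalue of $XS$, we then have
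$$\|X^{1/2}SX^{1/2}-\mu I\|\le\|X^{1/2}SX^{1/2}-\tau^2I\|\le\delta(2+\delta)\tau^2\le\tfrac14(1-\delta)^2\tau^2\le\tfrac14\mu .\qquad∎$$

For $m\gg n$, the cost in Corollary 4.5 is dominated by forming $M$. A standard randomized preconditioner avoids this. We use the following result of Nelson and Nguyễn [15]. There is an efficiently sampled random matrix $\Pi$ with $\tilde O(m)$ rows and $n^2$ columns, each column a unit vector with $\tilde O(1)$ nonzero entries. For any fixed $m$-dimensional subspace of $\mathbb R^{n^2}$, with probability at least $2/3$,
$$\tfrac12\|x\|^2\le\|\Pi x\|^2\le\tfrac32\|x\|^2\quad\text{for all $x$ in the subspace.}\tag{9}$$

**Theorem 4.7.** *Let $m\ge n\ge16$, and let a point of $\mathcal N_F(1/4)$ be given. A randomized implementation of Algorithm 1 returns a point of $\mathcal F^0$ with $\mu\le\varepsilon$. With classical matrix multiplication, its expected number of operations is $\tilde O((mn^3+m^3)\ell)$.*

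*Proof.* Take $p=n$, so that there are $O(\ell)$ iterations. In each iteration, form the $m\times n^2$ matrix $\hat A$ with rows $\mathrm{vec}(\hat A_i)^T$, so that $M=\hat A\hat A^T$. Draw $\Pi$, and form and factorize $\tilde M=(\Pi\hat A^T)^T(\Pi\hat A^T)$ instead of $M$. This costs $\tilde O(mn^3+m^3)$. Suppose for now that (9) holds on the range of $\hat A^T$, so that $\frac12M\preceq\tilde M\preceq\frac32M$.

*Approximate back-solves.* Let $r=\mathrm{vec}(R)$, $w^*=M^{-1}\hat Ar$ and $\|w\|_M^2=w^TMw$. Starting from $w=0$, repeat
$$w\leftarrow w+\tfrac12\tilde M^{-1}\hat A(r-\hat A^Tw).$$
Each repetition costs $O(mn^2)$ and multiplies $\|w-w^*\|_M$ by at most $2/3$. Initially this error is at most $\|R\|$.

Put $x=r-\hat A^Tw$, $\Delta y=-w$ and $\mathrm{vec}(\Delta\hat S)=\hat A^Tw$. Let $\Delta\hat X$ be the symmetric part of the matrix whose vectorization is
$$x-\Pi^T\Pi\hat A^T\tilde M^{-1}\hat Ax .$$
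The first two equations of (2) then hold exactly, and for this only the invertibility of $\tilde M$ is needed. Since $\hat Ax=M(w^*-w)$ and $\|\Pi\|=n$, the vector subtracted from $x$ has norm at most $\sqrt2\,n\|w-w^*\|_M$.

Hence $O(\log n)$ repetitions give both $\Delta\hat X$ and $\Delta\hat S$ with error at most $\zeta\|R\|$. Here $\zeta=c_0n^{-4}$, where $c_0>0$ is a small absolute constant.

*Propagation of errors.* Compare with the exact iteration from the same point. By Lemma 3.2, Lemma 3.3(iii) and the bounds in the proof of Lemma 4.3, the exact $Z_j$ and the exact right-hand sides have norm $O(n)$. By Lemma 3.1, the norm $\xi_j$ of the error in $Z_j$ satisfies
$$\xi_1=0,\qquad \xi_{j+1}\le(1+2\zeta)\xi_j+O(\zeta n).$$
So the errors in $\hat X^+$ and $\hat S^+$ are $O(\zeta n^2)$.

By (6), the exact matrices satisfy $\hat X^+\succeq\alpha U$ and $\hat S^+\succeq\alpha U^{-1}$, so their eigenvalues are $\Omega(1/n)$. In the semidefinite order, the computed matrices therefore lie between $1-O(\zeta n^3)$ and $1+O(\zeta n^3)$ times the exact ones.

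Each $v_i(X,S)$ is monotone in $X$ and in $S$. Thus each $v_i$ changes by a factor $1\pm O(\zeta n^3)$, and $\delta$ changes by $O(\zeta n^{7/2})$. Since $\kappa\ge1/5$, the margins in Lemma 4.3 show that the computed point lies in $\mathcal N(\tau^+)$ when $c_0$ is small enough.

*Verification.* Positive definiteness and the two inequalities defining $\mathcal N(\tau^+)$ can be tested in $O(n^3)$ operations. If $\tilde M$ is singular or the test fails, repeat the centering step with a new $\Pi$. The expected number of trials is at most $3/2$, and a trial costs
$$\tilde O\big(mn^3+m^3+n(mn^2+n^3)\big)=\tilde O(mn^3+m^3).$$
All accepted iterates lie in their neighborhoods, so the proof of Theorem 4.4 applies. ∎

**5. A worst-case example.** We now show that the order $\sqrt{p/n}$ cannot be improved for a single iteration.

For a subspace $\mathcal L\subseteq\mathbb S^n$, take a basis $A_1,\dots,A_m$ of $\mathcal L$, and put $C=I$ and $b_i=\mathrm{Tr}\,A_i$. Then $(I,0,I)$ is a central point with $\mu=1$ and $P=I$.

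A *$p$-solve procedure* knows $n$ and $m$. It chooses right-hand sides $R_1,\dots,R_p$ one after another, receives for each the matrices $\Delta\hat X,\Delta\hat S$ solving (2) at this point, and then outputs a pair $(X^+,S^+)$. It has no other access to $\mathcal L$, but its computations are unrestricted. This covers an iteration of Algorithm 1, and also any search along an arc built from $p$ derivatives of the central path. The proof below chooses the instance adaptively, in the manner of Nemirovsky [16].

**Theorem 5.1.** *Let $1\le p\le n/100$. There is an $m$, depending only on $p$, with the following property. For every deterministic $p$-solve procedure there is an $m$-dimensional subspace $\mathcal L$ for which the output is either infeasible or satisfies*
$$\frac{\langle X^+,S^+\rangle}{n}\ge1-9\sqrt{\frac pn}.$$

*Proof.* Put $q=2p+2$ and $n_0=n-2(q+1)>0$. Split the index set into three blocks, numbered $0,1,2$, of sizes $n_0$, $q+1$ and $q+1$. We use the following notation.

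- $B$ equals $I/\sqrt{n_0}$ on diagonal block $0$ and vanishes elsewhere.
- For $w\in\mathbb R^q$ and $i=1,2$, the matrix $J_i(w)$ equals $\begin{pmatrix}0&w^T\\w&0\end{pmatrix}$ on diagonal block $i$ and vanishes elsewhere.
- For $R\in\mathbb S^n$, the vector $r_i(R)\in\mathbb R^q$ is defined by $\langle J_i(w),R\rangle=2w^Tr_i(R)$ for all $w$.
- $\mathcal L_0$ is the space of symmetric matrices $R$ that are supported on diagonal block $2$ and have $r_2(R)=0$.

Given orthonormal bases $e_1,\dots,e_q$ and $f_1,\dots,f_q$ of $\mathbb R^q$, define
$$G_0=2B+J_1(e_1)+J_2(f_1),\qquad G_j=J_1(e_{j+1}-e_j)+J_2(f_{j+1}+f_j)\quad(1\le j<q).$$
These matrices have squared norm $8$ and are orthogonal to each other and to $\mathcal L_0$. Let $\mathcal L=\mathcal L_0\oplus\mathrm{span}\{G_0,\dots,G_{q-1}\}$. The projection of $R$ onto $\mathcal L$ is its projection onto $\mathcal L_0$ plus $\frac18\sum_j\langle G_j,R\rangle G_j$.

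*Choice of the bases.* Before the $k$th solve, $2k-2$ vectors of each basis have been fixed. Choose $e_{2k-1}$ and $f_{2k-1}$ so that
$$r_1(R_k)\in\mathrm{span}\{e_1,\dots,e_{2k-1}\},\qquad r_2(R_k)\in\mathrm{span}\{f_1,\dots,f_{2k-1}\}.$$
Then choose $e_{2k}$ and $f_{2k}$ arbitrarily, keeping both families orthonormal. Now $\langle G_j,R_k\rangle=0$ for $j\ge2k$, however the bases are completed. The answer to the $k$th solve therefore depends only on vectors already fixed.

After the output is produced, choose $e_{2p+1}$ so that $r_1(X^+)\in\mathrm{span}\{e_1,\dots,e_{2p+1}\}$, and complete both bases. All answers are correct for the resulting $\mathcal L$, and
$$e_q^Tr_1(X^+)=0.\tag{10}$$
Suppose that the output is feasible. Then $X^+,S^+\succeq0$, $\Delta X=X^+-I\in\mathcal L^\perp$ and $\Delta S=S^+-I\in\mathcal L$.

*The primal step.* Since $\Delta X\perp\mathcal L_0$, block $2$ of $X^+$ is $\begin{pmatrix}1&r^T\\r&I\end{pmatrix}$ with $r=r_2(\Delta X)$. Hence $\|r\|\le1$. Moreover,
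$$\sum_{j=0}^{q-1}G_j=2B+J_1(e_q)+J_2(w),\qquad w=2f_1+\dots+2f_{q-1}+f_q .$$
Taking the inner product with $\Delta X$ and using (10), we get $|\langle B,\Delta X\rangle|=|w^Tr|\le2\sqrt q$. The trace of $\Delta X$ is therefore at least $-2\sqrt{qn_0}$ on block $0$. It is at least $-(q+1)$ on block $1$, and it is zero on block $2$.

*The dual step.* Let $t$ be the coefficient of $G_0$ in $\Delta S$. Block $1$ of $S^+$ is $\begin{pmatrix}1&s^T\\s&I\end{pmatrix}$ with $s=r_1(\Delta S)$, so $\|s\|\le1$. Also $t=(e_1+\dots+e_q)^Ts$, so $|t|\le\sqrt q$. The trace of $\Delta S$ on block $0$ is therefore $2t\sqrt{n_0}\ge-2\sqrt{qn_0}$. It is zero on block $1$ and at least $-(q+1)$ on block $2$.

Since $q\le4p$ and $2(q+1)\le10p\le\sqrt{np}$, we conclude that
$$\langle X^+,S^+\rangle=n+\mathrm{Tr}\,\Delta X+\mathrm{Tr}\,\Delta S\ge n-4\sqrt{qn}-2(q+1)\ge n-9\sqrt{np}.\qquad∎$$

For $16\le p\le n/100$, Lemmas 4.1 and 4.3 show that one iteration of Algorithm 1 from the same point gives, for every $\mathcal L$,
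$$\mu^+\le1-\tfrac45\big(1-(1+\theta)^{-2}\big)\le1-\tfrac1{16}\sqrt{p/n}.$$
In this range the best relative reduction that can be guaranteed for all $m$ is thus $\Theta(\sqrt{p/n})$. In particular, a deterministic procedure of this kind needs $\Omega(n)$ back-solves in the worst case to halve the gap with a single factorization.

**6. Conclusion.** Under the assumptions of [10], one factorization and $p\ge16$ back-solves per iteration give the iteration bound $O((1+\sqrt{n/p})\log(\mu^0/\varepsilon))$ for SDO. For dense problems with $m\ge n$, the bound becomes independent of the dimensions, while the classical cost of an iteration keeps its order. No numerical experiments are reported, and the constants have not been optimized. Two questions are left open: whether the lower bound of Section 5 extends from one iteration to a whole run, and whether the barrier of [20] allows $n$ to be replaced by $\tilde O(m)$ in the trade-off.
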